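# Pricing against the Estimation Error of a Budget and ROI Constrained Buyer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts prices for $T$ periods to a value-maximizing buyer with budget and return-on-investment (ROI) constraints. The buyer best responds to the empirical distribution of her own values. The known seller regret against her is $O(T^{1/2+\epsilon})$, essentially her cumulative estimation error. We ask how much of this error the seller has to pay for, and determine the order of the optimal regret on every instance with at least two possible values. As the budget rate grows, it is first $-\Theta(\log T)$, then $-\Theta(\sqrt T)$, then $\Theta(\sqrt T)$ at one critical rate, and finally $\Theta(T^{1/3})$. The two positive rates are attained by an algorithm that knows nothing about the instance, and cannot be improved by a seller who knows all of it. In the negative regimes the seller makes the buyer overspend. A gain of order $\log T$ needs only one observed decision, while a larger gain cannot hold throughout any open set of value distributions.

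**Keywords:** online advertising, posted prices, return-on-investment, two-sided learning, sequential ranks

## 1. Introduction

Advertisers rarely know the distribution of their values for ad impressions. A simple way to respect a budget and an ROI target is to estimate this distribution and buy as if the estimate were correct. Golrezaei, Jaillet, Liang and Mirrokni (2021), henceforth GJLM, analyze a seller who posts prices to such an *empirical buyer*. Their episodic binary search has regret $O(T^{1/2+\epsilon})$, a rate they attribute to the slower of the two learners. Since the buyer's error in period $t$ is of order $t^{-1/2}$, regret $\sqrt T$ looks like a natural limit.

However, the buyer's error has mean zero and changes slowly. A seller who could detect it might adjust to it, or even profit from it. This leads to our question:

*How much of the buyer's estimation error does the seller have to pay for?*

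**Main contributions.** Measure values in units of the target ROI. Let $\rho$ be the budget rate, $\mu$ the mean value, $V_1$ the highest value and $g_1$ its probability. We obtain the following regrets against the benchmark of GJLM, with prices in $[0,1]$.

| | $\rho<g_1V_1$ | $g_1V_1\le\rho<\mu$ | $\rho=\mu$ | $\rho>\mu$ |
|---|---|---|---|---|
| Best policy, instance known | $-\Theta(\log T)$ | $-\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Theta(T^{1/3})$ |
| Best fixed price, instance known | in $[0,O(1)]$ | in $[0,O(1)]$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| One policy, instance unknown | $O(\log^7T)$ | $O(\log^7T)$ | $\Theta(\sqrt T)$ | $\Theta(T^{1/3})$ |

A loss of order $\sqrt T$ is therefore necessary at exactly one budget rate.

Above that rate, the seller should follow the buyer's sample mean rather than the true mean. We do this by raising the price slightly after each sale and cutting it after each rejection. Every policy that commits to a price by mid-horizon, including episodic binary search, loses $\Omega(\sqrt T)$.

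Below that rate, no schedule fixed in advance makes the buyer overspend in expectation, but adaptive prices do. Decisions driven by her budget constraint reveal nothing about her error, whereas decisions driven by her ROI constraint do. This explains the second threshold: when $\rho<g_1V_1$, the ROI constraint eventually stops binding at every price she might accept.

### 1.1. Literature review

**Selling to constrained or learning buyers.** The model, the threshold form of best responses and the bell-shaped revenue curve come from GJLM. Their Theorem 5.4, with the continuous-price extension outlined in their Section 6, is the best guarantee we know against the empirical buyer. Balseiro et al. (2021) study full revenue extraction from value maximizers. Braverman et al. (2018) exploit mean-based learners, and Fikioris et al. (2026) study the manipulation of budget-constrained learners. Our buyer knows the current price and value, and her only mistake is sampling error.

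**Pricing against a moving target.** Paes Leme et al. (2021) consider a buyer who accepts exactly when the price is at most her value. When this value is a martingale with steps of size $\epsilon$, they show that the optimal loss per period is $\epsilon^{2/3}$ up to logarithmic factors. Setting $\epsilon=1/t$ predicts our exponent $1/3$, and our lower bound adapts their window argument. Their algorithm relocates the value by bisection. This is not available here, because a price that is too high by $u$ is rejected only with probability of order $u$. Our upper bound assumes nothing about responses to high prices and has no logarithmic factor.

**Statistical tools.** Our price update is a constant-step version of Robbins and Monro (1951), and we count rejections by telescoping as in Gibbs and Candès (2021). We bound underpricing with the queueing argument of Kingman (1964). We also use the independence of sequential ranks (Rényi 1962), which underlies conformal prediction (Vovk et al. 2005), and the integration by parts behind the van Trees inequality (Gill and Levit 1995).

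## 2. Preliminaries

**Notation.** We write $\Delta_N$ for the probability simplex, $\|\cdot\|$ for the $\ell_1$ norm, and $[y]_0^1=\min\{1,\max\{0,y\}\}$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend on the instance, but never on the time, horizon or policy.

**Model setup.** Values $v_t$ are i.i.d., with $\mathbb P(v_t=V_n)=g_n>0$, where $1\ge V_1>\dots>V_N>0$ and $N\ge2$. The buyer has budget rate $\rho\in(0,1)$ and target ROI $\gamma\ge1$. Dividing the values by $\gamma$ lets us take $\gamma=1$. For $h\in\Delta_N$ put $\mu(h)=\sum_nh_nV_n$, and let $\mu=\mu(g)$.

In period $t$ the seller posts $d_t\in[0,1]$ and observes only the decision $z_t\in\{0,1\}$. Let $\mathcal F_t$ be generated by the seller's random seed and all values and decisions through period $t$. Then $d_t$ is $\mathcal F_{t-1}$-measurable.

**The empirical buyer.** A buyer with belief $h$ who faces price $d$ solves

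$$\max_{x\in[0,1]^N}\sum_nh_nV_nx_n\quad\text{s.t.}\quad\sum_nh_n(V_n-d)x_n\ge0,\qquad d\sum_nh_nx_n\le\rho .$$

She accepts values from the top down until a constraint binds (GJLM, Lemma 3.1 and its proof). Explicitly, on the support of $h$ the solution is $x(h,d)=\min\{x^B,x^R\}$, where

$$x^B_n=\left[\frac{\rho/d-\sum_{k<n}h_k}{h_n}\right]_0^1,\qquad x^R_n=\begin{cases}1,&d\le V_n,\\ \left[\dfrac{\sum_{k<n}h_k(V_k-d)}{h_n(d-V_n)}\right]_0^1,&d>V_n.\end{cases}\tag{1}$$

We set $\rho/0=\infty$, and $x_n=0$ off the support. Her planned acceptance rate is

$$q(h,d)=\langle h,x(h,d)\rangle=\min\{\rho/d,\ q^R(h,d)\}.$$

Here $q^R=\langle h,x^R\rangle$ is the largest acceptance rate compatible with the ROI constraint. That constraint is tight at $x^R$ whenever $q^R<1$.

Let $\hat g_t$ be the empirical distribution of $v_1,\dots,v_t$. As in GJLM's definition, it includes the current value. When $v_t=V_n$, the empirical buyer accepts with probability $x_n(\hat g_t,d_t)$. Writing $m_t=\mu(\hat g_t)$, we have

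$$z_t=1\quad\text{whenever}\quad d_t\le p_t:=\min\{\rho,m_t\},\tag{2}$$

because accepting everything is then feasible.

**Seller's benchmark and regret.** A buyer who knows $g$ pays $\pi(d)=d\,q(g,d)$ per period. Her constraints give $\pi(d)\le\pi^*:=\min\{\rho,\mu\}$, with equality at $d=\pi^*$. The regret of GJLM is thus

$$\mathrm{Reg}(T)=T\pi^*-\sum_{t\le T}\mathbb E[d_tz_t].$$

Let $\mathrm{Reg}^*(T)$ be its infimum over all policies, including those that depend on $(g,V,\rho,T)$.

## 3. Seller's Revenue and Regret under an Estimated Distribution

Our main result combines Theorems 4.2, 4.3, 5.2 and 5.3.

**Theorem 3.1 (Optimal seller regret).** *For every fixed instance, as $T\to\infty$,*

$$\mathrm{Reg}^*(T)=\begin{cases}-\Theta(\log T),&\rho<g_1V_1,\\-\Theta(\sqrt T),&g_1V_1\le\rho<\mu,\\ \Theta(\sqrt T),&\rho=\mu,\\ \Theta(T^{1/3}),&\rho>\mu.\end{cases}$$

The analysis rests on three properties of the buyer, proved in Appendix A. Define the true rejection rate and the true revenue under belief $h$ by

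$$r(h,d)=1-\langle g,x(h,d)\rangle,\qquad\Pi(h,d)=d\,(1-r(h,d)).$$

Call $h$ *typical* if $\max_n|h_n/g_n-1|\le V_N/4$. By Hoeffding's inequality, $\hat g_t$ is typical with probability at least $1-Ce^{-ct}$.

**Lemma 3.2 (Stability).** *For every policy and $t\ge2$:*

1. $\mathbb E\big|\mathbb E[1-z_t\mid\mathcal F_{t-1}]-r(\hat g_{t-1},d_t)\big|\le C/t$, *and hence* $\big|\mathbb E[d_tz_t]-\mathbb E\,\Pi(\hat g_{t-1},d_t)\big|\le C/t$.
2. $\big|\mathbb E[z_t\mid\mathcal F_{t-1}]-q(g,d_t)\big|\le C(\|\hat g_{t-1}-g\|+1/t)$.

*The constant does not depend on $\rho$ and is locally uniform in $g$.*

The second property says that revenue is capped by the *believed* mean, and falls linearly as the price moves away from it.

**Lemma 3.3 (Sharp peak).** *For typical $h$ and every $d$,*

$$\mu(h)-\Pi(h,d)\ge\frac{V_N}2\max\big\{r(h,d),\ |d-\mu(h)|,\ \mu(h)-\rho\big\}.$$

The third describes what the seller can learn from a decision.

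**Lemma 3.4 (Rank representation).** *The buyer's randomization can be realized so that $z_t=\mathbb I\{U_t\le q(\hat g_t,d_t)\}$, where for each $t$ the variables $U_1,\dots,U_t$ are i.i.d. uniform on $[0,1]$ and independent of $\hat g_t$.*

For a price $d$ fixed in advance, Lemma 3.4 gives $\mathbb E[dz_t]=\mathbb E[d\,q(\hat g_t,d)]\le\mathbb E\,p_t\le\pi^*$. So nonadaptive prices have nonnegative regret. The fixed price $\pi^*$ has regret $O(\sqrt T)$ by Lemma 3.2. When $\rho<\mu$, it has regret $O(1)$ by (2) and Hoeffding's inequality.

## 4. Pricing Algorithm that Tracks the Buyer's Estimate

Our algorithm follows the price $p_t$ of (2). It takes no input, not even the horizon.

> **Algorithm 1: Episodic Tracking**
>
> For $M=1,2,4,\dots$, run the following episode in periods $M,\dots,2M-1$. Set $\delta=M^{-2/3}$, $k=\lceil1/\delta\rceil$ and $b=1$. In every period post $[b]_0^1$.
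>
> 1. **Descent.** After each of the first $k$ periods, set $b\leftarrow b-\sqrt\delta\,(1-z_t)$.
> 2. At the end of the descent, set $b\leftarrow b+\sqrt\delta$.
> 3. **Tracking.** After each remaining period, set $b\leftarrow b+\delta^2-\delta\,(1-z_t)$.

### 4.1. Regret analysis of the pricing algorithm

The descent may end at too high a price, since the buyer often accepts such prices. In that case, the extra revenue it collected pays for the rejections needed to correct the price later. This gives a guarantee on every sample path. Proofs for this section are in Appendix B.

**Lemma 4.1 (Pathwise guarantee).** *Let $p_t\in[0,1]$ be any numbers such that $z_t=1$ whenever $d_t\le p_t$. In an episode, possibly cut short by the horizon, put*

$$\omega=\max_tp_t-\min_tp_t,\qquad\Lambda_t=\max_{M\le s\le t}\{p_t-p_s-\delta^2(t-s)\}.$$

*Then, summing over the episode,*

$$\sum_t(p_t-d_tz_t)\le8M^{1/3}+2M^{2/3}\omega+\sum_t\Lambda_t .$$

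**Theorem 4.2 (Regret of episodic tracking).** *For every instance and every $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le60\,T^{1/3}+\tfrac12\min\big\{\sqrt T,\ 1/|\rho-\mu|\big\}.$$

### 4.2. A matching lower bound

Both terms are necessary when $\rho\ge\mu$, even if the instance is known.

**Theorem 4.3 (Lower bound on every instance).** *There are $c,C,T_0$, depending only on $(g,V)$, such that for all $\rho\ge\mu$, all $T\ge T_0$ and every policy:*

1. $\mathrm{Reg}(T)\ge c\big(T^{1/3}+\min\{\sqrt T,1/(\rho-\mu)\}\big)$.
2. *If the policy changes its price at most $K\ge1$ times after period $T/2$, then* $\mathrm{Reg}(T)\ge c\sqrt{T/K}$.
3. *The expected number of rejections is at most* $C\cdot\mathrm{Reg}(T)$.

By part 2, the rate $T^{1/3}$ requires $\Omega(T^{1/3})$ price changes.

## 5. Pricing when the Budget Limits Revenue

We now turn to $\rho<\mu$. At a price slightly above $\rho$, the buyer meets her budget by rejecting some items of value $V_N$. If she overestimates how often they arrive, she rejects too few of them. Let $\nu_s$ count the periods $t\le s$ with $v_t=V_N$, and fix

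$$0<\beta\le\tfrac12\min\{\rho g_N,\ \mu-\rho\}.$$

Proofs for this section are in Appendix C.

**Lemma 5.1 (Overspending is a covariance).** *Let $\rho<\mu$. Suppose that after $s\ge1$ periods the seller chooses a price $D\in[\rho,\rho+\beta]$ and keeps it. Then, uniformly in $s$, $T$ and the policy,*

$$\sum_{t=s+1}^T\mathbb E[Dz_t]=\rho(T-s)+\frac{\mathrm{Cov}(D,\nu_s)}{g_N}\sum_{t=s+1}^T\frac1t+O(1).$$

A single decision already produces a positive covariance.

**Theorem 5.2 (Gain from one observation).** *Let $\rho<\mu$. Posting $V_1$ in period 1 and $\rho+\beta(1-z_1)$ afterwards gives*

$$\mathrm{Reg}(T)=-\beta g_1\min\{1,\rho/V_1\}\log T+O(1).$$

### 5.1. Seller who knows the value distribution

To gain more, the seller must measure the error late in the horizon. She can do so at the right end of the plateau of the revenue curve, provided that both constraints bind there. Probing this price for $\varepsilon T$ periods costs $O(\varepsilon\sqrt T)$ and yields a signal whose correlation with the error is of order $\sqrt\varepsilon$. For small $\varepsilon$, the signal is worth more than it costs.

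**Theorem 5.3 (Largest possible gain).**

1. *If $g_1V_1\le\rho<\mu$, then* $\mathrm{Reg}^*(T)=-\Theta(\sqrt T)$.
2. *If $\rho<g_1V_1$, then* $\mathrm{Reg}^*(T)\ge-C\log T$ *for $T\ge2$.*

### 5.2. Seller who does not know the value distribution

One choice of $\beta$ in Theorem 5.2 works on a whole neighborhood of $g$. No gain of larger order is robust in this sense.

**Theorem 5.4 (Limit on robust gains).** *Fix $V$, $\rho$ and a nonempty relatively open set $O\subset\Delta_N$ of full-support distributions with means above $\rho$. There is $C$ such that every policy that does not depend on $g$ satisfies $\sup_{g\in O}\mathrm{Reg}(T)\ge-C\log T$ for $T\ge2$.*

Finally, the seller need not know which regime she faces.

**Proposition 5.5 (One policy for all instances).** *There is a policy, depending only on $T$, whose regret is $O(\log^7T)$ if $\rho<\mu$, $O(\sqrt T)$ if $\rho=\mu$, and $O(T^{1/3})$ if $\rho>\mu$.*

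## 6. Additional Discussions

**The buyer's side.** When $\rho>\mu$, Algorithm 1 causes $O(T^{1/3})$ rejections in expectation, by Theorem 4.3. The buyer therefore receives expected value $T\mu-O(T^{1/3})$ and, for large $T$, pays at most $T\mu$ in expectation. Her regret and her total expected ROI violation are both $O(T^{1/3})$.

**Other buyers and price sets.** The proof of Theorem 4.2 uses only (2) and i.i.d. values in $[0,1]$. It thus covers continuous distributions and arbitrary behavior above $p_t$. Rounding the posted prices down to multiples of $1/T$ adds at most 1 to the bound, since a rejection still implies $b>p_t$.

**Future directions.** We have not determined the leading constants in Theorem 3.1. We also do not know whether a seller with no information at all can attain $-\Omega(\log T)$ whenever $\rho<\mu$ while keeping $O(T^{1/3})$ whenever $\rho>\mu$.

## Appendix A. Proofs for Section 3

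### A.1. Proof of Lemma 3.2

We first show that $x(\cdot,d)$ is Lipschitz on typical beliefs, uniformly in $d$ and $\rho$. On $B\ge b>0$, the map $(A,B)\mapsto[A/B]_0^1$ is $1/b$-Lipschitz in each argument. Since $h_n\ge g_n/2$, this handles $x^B$ in (1).

The entry $x^R_1=\mathbb I\{d\le V_1\}$ does not depend on $h$. For $n\ge2$, put $\kappa=g_1(V_1-V_2)/2$. If $d>V_n+\kappa$, the denominator of $x^R_n$ is at least $\kappa g_n/2$. If $V_n<d\le V_n+\kappa$, then

$$\sum_{k\le n}h_k(V_k-d)\ge h_1(V_1-V_n)-(d-V_n)\ge0,$$

so $x_n^R=1$, as it is for $d\le V_n$. This proves the Lipschitz claim. Atypical beliefs are bounded away from $g$, so we also have $\|x(h,d)-x(g,d)\|\le C\|h-g\|$ for all $h$.

Let $h^n=((t-1)\hat g_{t-1}+e_n)/t$ be the belief in period $t$ if $v_t=V_n$. Then

$$\mathbb E[z_t\mid\mathcal F_{t-1}]=\sum_ng_n\,x_n(h^n,d_t),\qquad\|h^n-\hat g_{t-1}\|\le2/t.\tag{3}$$

Part 2 follows at once. Part 1 follows because $\hat g_{t-1}$ and all $h^n$ are typical outside an event of probability $Ce^{-ct}$. ∎

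### A.2. Proof of Lemma 3.3

Write $\ell=\mu(h)-\Pi$, $\varepsilon=V_N/4$ and $\hat r=\sum_nh_n(1-x_n)$. Typicality gives $|\hat r-r|\le\varepsilon r$, so $\Pi\le d(1-\hat r)+\varepsilon r$.

The ROI constraint gives $d(1-\hat r)\le\mu(h)-V_N\hat r$. Hence $\ell\ge(V_N-2\varepsilon)r=V_Nr/2$.

Since $d-r\le\Pi\le d$, we have $\mu(h)-d\le\ell$ and $d-\mu(h)\le r\le2\ell/V_N$.

The budget constraint gives $\Pi\le\rho+\varepsilon r\le\rho+\ell/2$. Hence $\mu(h)-\rho\le3\ell/2\le2\ell/V_N$. ∎

### A.3. Proof of Lemma 3.4

Order the items by decreasing value, breaking ties by independent uniform labels. Let $R_t$ be the position of item $t$ among items $1,\dots,t$. Put $U_t=(R_t-\xi_t)/t$, with further independent uniform variables $\xi_t$ on $[0,1]$.

The relative order of the first $t$ items is a uniform permutation, independent of their sorted values. Permutations correspond bijectively to vectors $(R_1,\dots,R_t)$ with $1\le R_s\le s$. So these ranks are independent and uniform, and independent of $\hat g_t$. This gives the stated law of $U_1,\dots,U_t$.

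Now condition on all values and apply the same fact to the labels within each value class. The $U_t$ are conditionally independent, and if $v_t=V_n$, then $U_t$ is uniform between $\sum_{k<n}\hat g_{t,k}$ and $\sum_{k\le n}\hat g_{t,k}$. The plan $x$ accepts the top mass $q$. Given the values and the past, the event $U_t\le q(\hat g_t,d_t)$ therefore has probability $x_n(\hat g_t,d_t)$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4.1

Let $b_t$ be the state used in period $t$, and let $\underline p=\min_tp_t$. A rejection implies $b_t\ge d_t>p_t$.

**Step 1: the descent.** Let $b^+$ be the state just after line 2. It equals the state at the last rejection, or exceeds 1 if there was none. Thus $b^+\ge\underline p\ge0$, and the descent contains at most $\delta^{-1/2}+1$ rejections.

During the descent, $d_t\ge b^+-\sqrt\delta$ and $d_tz_t\ge d_t-(1-z_t)$. Its contribution is therefore at most

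$$k(\omega+\sqrt\delta)-k(b^+-\underline p)+\delta^{-1/2}+1.\tag{4}$$

If the horizon ends during the descent, the same argument gives (4) without the negative term, which suffices.

**Step 2: rejections while tracking.** The state never falls below $\underline p-\delta$ while tracking. If this stage has $J$ rejections, summing the updates gives $b^++M\delta^2-J\delta\ge\underline p-\delta$. Hence

$$J\le M\delta+1+k(b^+-\underline p).\tag{5}$$

**Step 3: underpricing while tracking.** We have $p_t-d_tz_t\le(p_t-b_t)_++(1-z_t)$. If the episode has no rejection before $t$, then $b_t\ge1$. Otherwise let $s$ be the last one.

If $s$ is a tracking period, then $b_t=b_s-\delta+\delta^2(t-s)$. If it is a descent period, then $b_t\ge b_s+\delta^2(t-s-k)$. Since $b_s>p_s$ and $k\le2/\delta$, in all cases

$$(p_t-b_t)_+\le2\delta+\Lambda_t.\tag{6}$$

Add (4), (5) and the sum of (6). The terms in $b^+$ cancel, leaving at most

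$$2\omega/\delta+3\delta^{-1/2}+3M\delta+2+\sum_t\Lambda_t.$$

Substituting $\delta=M^{-2/3}$ completes the proof. ∎

### B.2. Proof of Theorem 4.2

Apply Lemma 4.1 with $p_t$ from (2). The sample means form a reverse martingale. Indeed, given $(m_{s+1},v_{s+2},v_{s+3},\dots)$, the increment $m_s-m_{s+1}=(m_{s+1}-v_{s+1})/s$ has mean zero. For $s\ge M$ it lies in an interval of length at most $1/M$. Doob's $L^2$ inequality gives

$$\mathbb E\,\omega\le2\,\mathbb E\max_{M\le t<2M}|m_t-\mu|\le2/\sqrt M.$$

Put $\eta=8M^2\delta^2=8M^{2/3}$. By Hoeffding's lemma, $\exp\{\eta(m_t-m_{t-j}-\delta^2j)\}$ is a supermartingale in $j=0,\dots,t-M$. Since $p_t-p_s\le(m_t-m_s)_+$, the maximal inequality gives $\mathbb P(\Lambda_t>u)\le e^{-\eta u}$. So $\mathbb E\Lambda_t\le1/\eta$.

An episode thus contributes at most $(8+4+\frac18)M^{1/3}$ in expectation. Summing over powers of two gives

$$\sum_{t\le T}\mathbb E[p_t-d_tz_t]\le\frac{12.125}{1-2^{-1/3}}\,T^{1/3}\le60\,T^{1/3}.$$

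It remains to bound $\pi^*-\mathbb E p_t$. It equals $\mathbb E(m_t-\rho)_+$ if $\rho\ge\mu$, and $\mathbb E(\rho-m_t)_+$ otherwise. Either quantity is at most $\frac12\mathbb E|m_t-\mu|\le1/(4\sqrt t)$, which sums to at most $\sqrt T/2$.

With $\Delta=|\rho-\mu|$, either quantity is also at most $\int_\Delta^\infty e^{-2tu^2}du$. This sums to at most $\int_\Delta^\infty du/(2u^2)=1/(2\Delta)$. ∎

### B.3. Proof of Theorem 4.3

**Step 1: reduction to tracking.** Define

$$L=\sum_{t=2}^T\mathbb E\big[(1-z_t)+|d_t-m_{t-1}|+(m_{t-1}-\rho)_+\big].$$

We have $\pi^*=\mu=\mathbb E\,m_{t-1}$, and atypical beliefs contribute $O(1)$ in total. Lemmas 3.2 and 3.3 therefore give

$$\mathrm{Reg}(T)\ge cL-C\log T.\tag{7}$$

**Step 2: the estimate moves.** Consider a window $s+1,\dots,s+w$ with $s\ge T/2$ and $s+w\le T$. The sum $S=\sum_{j=0}^{w-1}m_{s+j}$ equals an $\mathcal F_s$-measurable term plus $\sum_{i=1}^{w-1}a_iv_{s+i}$, where

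$$a_i=\sum_{j=i}^{w-1}\frac1{s+j}\in\left[\frac{w-i}T,\frac{2w}T\right].$$

Its conditional standard deviation is at least $cw^{3/2}/T$, and its Berry–Esseen error is $O(w^{-1/2})$. So there is $c_0\in(0,1)$ such that, for large $w$ and every $\mathcal F_s$-measurable $B$,

$$\mathbb P\big(|S-B|>c_0w^{3/2}/T\mid\mathcal F_s\big)\ge3/4.\tag{8}$$

**Step 3: the term $T^{1/3}$.** Take $w=\lceil T^{2/3}\rceil$. Let $B$ be the sum of the prices the policy would post in the window if all of them were accepted. This is $\mathcal F_s$-measurable.

Either the window contains a rejection, or $\sum_t|d_t-m_{t-1}|\ge|S-B|$ over the window. By (8), it contributes at least $3c_0/4$ to $L$. There are $\Omega(T^{1/3})$ disjoint windows, so $L\ge cT^{1/3}$. For large $T$, (7) now gives $\mathrm{Reg}(T)\ge cL$, which proves part 3.

**Step 4: the budget term.** Let $\Delta=\rho-\mu$. By the central limit theorem, $\mathbb P(m_t-\mu\ge2/\sqrt t)\ge c$ for all large $t$. For such $t\le\Delta^{-2}$ we get $\mathbb E(m_t-\rho)_+\ge c/\sqrt t$. Hence $L\ge c\min\{\sqrt T,1/\Delta\}-C$. Together with Step 3, this proves part 1.

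**Step 5: few price changes.** If $K>T^{1/3}$, part 2 follows from part 1. Otherwise take $4K$ disjoint windows of length $w=\lfloor T/(10K)\rfloor$, with $B=wd_{s+1}$ in each. The event in (8) occurs in at least $3K$ windows in expectation, and at most $K$ windows contain a price change. Hence $L\ge2Kc_0w^{3/2}/T\ge c\sqrt{T/K}$. ∎

## Appendix C. Proofs for Section 5

### C.1. Proofs of Lemma 5.1 and Theorem 5.2

Fix $t>s$ and use the beliefs $h^n$ of (3). Outside an event of probability $Ce^{-ct}$, all of them satisfy $h^n_N\ge g_N/2$ and $\mu(h^n)\ge\rho+\beta$. The buyer then plans to reject mass $1-\rho/D\le g_N/2$, all of it at value $V_N$. Therefore

$$\mathbb E[Dz_t\mid\mathcal F_{t-1}]=D-(D-\rho)\frac{g_N}{h^N_N}=\rho+(D-\rho)\frac Y{1+Y},\qquad Y=\frac{1+\nu_{t-1}}{g_Nt}-1,$$

and $Y\ge-1/2$. The variable $Y$ is always bounded, and $\mathbb E|Y|^3=O(t^{-3/2})$. Hence

$$\mathbb E[Dz_t]=\rho+\mathbb E[(D-\rho)(Y-Y^2)]+O(t^{-3/2}).$$

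Let $X=\nu_s-g_Ns$. Given $\mathcal F_s$, the count $\nu_{t-1}-\nu_s$ is binomial, so

$$\mathbb E[Y\mid\mathcal F_s]=\frac{X+1-g_N}{g_Nt},\qquad\mathrm{Var}(Y\mid\mathcal F_s)=\frac{(t-1-s)(1-g_N)}{g_Nt^2}.$$

It follows that

$$\mathbb E[Y-Y^2\mid\mathcal F_s]=\frac X{g_Nt}+\frac{(s+1)(1-g_N)}{g_Nt^2}-\frac{(X+1-g_N)^2}{g_N^2t^2}.$$

The last two terms are $O(s/t^2)$ in $L^1$, and $\sum_{t>s}s/t^2\le1$. Since $\mathbb E[(D-\rho)X]=\mathrm{Cov}(D,\nu_s)$, Lemma 5.1 follows.

For Theorem 5.2, the belief $\hat g_1$ is a point mass at $v_1$. The price $V_1$ is thus accepted only if $v_1=V_1$, and $\mathbb Ez_1=g_1\min\{1,\rho/V_1\}$. As $z_1\nu_1=0$, we get $\mathrm{Cov}(D,\nu_1)=\beta g_N\mathbb Ez_1$. Apply the lemma with $s=1$. ∎

### C.2. Proof of Theorem 5.3, part 1

The budget constraint gives $\Pi(h,d)\le\rho+\|h-g\|$. By Lemma 3.2, every policy therefore has regret at least $-C\sqrt T$. We construct a matching policy.

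**Step 1: the policy.** Let $W(q)$ be the total value of the top mass $q$ of $g$. Since $W(g_1)\le\rho<W(1)$, there is $\bar q\in[g_1,1)$ with $W(\bar q)=\rho$. Put $\bar d=\rho/\bar q\le V_1$. Then $q(g,\bar d)=\bar q$ and $q(h,\bar d)=\min\{\bar q,q^R(h,\bar d)\}$.

Let $s=\lfloor T/2\rfloor$ and $k=\lceil\lambda^4s\rceil$, with $\lambda\in(0,1/2)$ chosen below. The constants in this proof do not depend on $\lambda$. Post $\rho$ for $s-k$ periods, then probe with $\bar d$ for $k$ periods. After that, post

$$D=\rho+\beta\left[\tfrac12+\lambda Z\right]_0^1,\qquad Z=\frac1{\sqrt k}\sum_{t=s-k+1}^s(\bar q-z_t).$$

The first stage has regret $O(1)$. By part 2 of Lemma 3.2, probing has regret at most $Ck/\sqrt s$.

We also have $\mathbb EZ^8\le C$. Azuma's inequality bounds the martingale part of $Z$, and by the same lemma its predictable part has $L^8$ norm at most $C\sqrt{k/s}$.

**Step 2: the ROI constraint often binds.** Let $J$ be the first index with $g_1+\dots+g_J>\bar q$, and put $u=V_J$. Then $J\ge2$ and $(\bar d-u)\bar q=\mathbb E(v_1-u)_+>0$.

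Any ROI-feasible plan satisfies $(\bar d-u)\langle h,x\rangle\le\sum_nh_n(V_n-u)_+$. Hence

$$q^R(\hat g_t,\bar d)\le\frac1t\sum_{i\le t}\frac{(v_i-u)_+}{\bar d-u}.$$

The summands are i.i.d. with mean $\bar q$ and positive variance. By the central limit theorem, for large $t$,

$$\mathbb P\big(q^R(\hat g_t,\bar d)\le\bar q-1/t\mid v_1=V_N\big)\ge1/3.\tag{9}$$

**Step 3: each probe is informative.** Put $f_n=\mathbb E[q(\hat g_t,\bar d)\mid v_1=V_n]$. We can write

$$t\,q^R(\hat g_t,\bar d)=\max\Big\{\sum_{i\le t}y_i:\ y\in[0,1]^t,\ \sum_{i\le t}(v_i-\bar d)y_i\ge0\Big\}.$$

This is nondecreasing in $v_1$, so $f_n\ge f_N$ for all $n$.

On the event in (9), some maximizer has $y_1=0$, because item 1 has the lowest value and the total mass is at most $t-1$. If we raise $v_1$ to $V_1\ge\bar d$, we may set $y_1=1$. So $q(\hat g_t,\bar d)$ rises by at least $1/t$, and $f_1-f_N\ge1/(3t)$.

In a probing period, $z_t$ is independent of later values. Lemma 3.4 and the symmetry of $\hat g_t$ in $v_1,\dots,v_t$ now give

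$$\mathrm{Cov}(z_t,\nu_s)=\mathrm{Cov}\big(q(\hat g_t,\bar d),\nu_t\big)=tg_N\sum_ng_n(f_N-f_n)\le-\frac{g_1g_N}3.$$

Thus $\mathrm{Cov}(Z,\nu_s)\ge c\sqrt k$.

**Step 4: the gain exceeds the cost.** Clipping changes $\frac12+y$ by at most $8y^4$. By Cauchy–Schwarz,

$$\mathrm{Cov}(D,\nu_s)\ge c\lambda\sqrt k-C\lambda^4\sqrt s\ge(c\lambda^3-C\lambda^4)\sqrt s,$$

which is positive for small $\lambda$. Apply Lemma 5.1 with $\sum_{t=s+1}^T1/t\ge1/2$, and add the regret from Step 1. We obtain

$$\mathrm{Reg}(T)\le-(c\lambda^3-C\lambda^4)\sqrt s+C.$$

A sufficiently small constant $\lambda$ completes the proof. ∎

### C.3. Proof of Theorem 5.3, part 2

Put $a=\rho/V_1<g_1$. We claim that

$$h_1\ge a\quad\Longrightarrow\quad q(h,d)=\min\{1,\rho/d\}\,\mathbb I\{d\le V_1\}.\tag{10}$$

Nothing is accepted when $d>V_1$. If $d\le V_1$ and $q^R<1$, the ROI constraint is tight and $x_1^R=1$, so $d\,q^R\ge h_1V_1\ge\rho$. This proves (10).

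Fix $t\ge3$ and use the construction in Appendix A.3. Let $w_1\ge\dots\ge w_t$ be the sorted first $t$ values. Deleting entry $R_t$ leaves the sorted first $t-1$ values. Let $\sigma(i)$ be the position of item $i$ in that shorter list. The permutation $\sigma$ is uniform, is determined by $R_1,\dots,R_{t-1}$, and is independent of $(w,R_t)$. Moreover, $v_i\in\{w_{\sigma(i)},w_{\sigma(i)+1}\}$.

Run the policy a second time for $t-1$ periods, with the same seed and the same $U_s$, but with values $v_i'=w_{\sigma(i)}$. Its decisions are $z_s'=\mathbb I\{U_s\le q(\hat g_s',d_s')\}$. The resulting price $d_t'$ is independent of $U_t$. Since $z_t\le\mathbb I\{U_t\le\rho/d_t\}$,

$$\mathbb E[d_tz_t]\le\mathbb E\big[d_t'\,\mathbb I\{U_t\le\rho/d_t'\}\big]+\mathbb P(d_t\ne d_t')\le\rho+\mathbb P(d_t\ne d_t').$$

If $d_t\ne d_t'$, there is a first $s<t$ with $z_s\ne z_s'$. Then $d_s=d_s'$ and $q(\hat g_s,d_s)\ne q(\hat g'_s,d_s)$. This has two consequences:

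- Some $i\le s$ has $\sigma(i)\in\{j:w_j\ne w_{j+1}\}$, a set with fewer than $N$ elements.
- We have $\hat g_{s,1}<a$, by (10) and because $v'_i\ge v_i$ for all $i$.

Fix $a'\in(a,g_1)$. Outside an event of probability $Ce^{-ct}$, at least $a't+2$ entries of $w$ equal $V_1$. Condition on such a $w$, on $R_t$, and on $\sigma(i)=j$. The other $s-1$ values among the first $s$ are sampled without replacement from a population in which $V_1$ has frequency at least $a'$. Hoeffding's inequality for such samples bounds the conditional probability of $\hat g_{s,1}<a$ by $Ce^{-cs}$.

A union bound over $s,i,j$ gives

$$\mathbb P(d_t\ne d_t')\le Ce^{-ct}+\sum_{s<t}\frac{sN}{t-1}\,Ce^{-cs}\le\frac Ct.$$

Summing over $t$ proves the claim. ∎

### C.4. Proof of Theorem 5.4

Write $g_n(\theta)=e^{\theta_n}/\sum_ke^{\theta_k}$. Choose a smooth probability density $\psi$ on $\mathbb R^N$ with compact support in $\{\theta:g(\theta)\in O\}$. Let $\phi_n=d_{t+1}x_n(\hat g_t,d_{t+1})\in[0,1]$. The budget constraint gives

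$$\Pi(\hat g_t,d_{t+1})\le\rho+\sum_n(g_n-\hat g_{t,n})\phi_n.$$

The law of $\phi_n$ given $v_1,\dots,v_t$ does not depend on $\theta$. The log-likelihood of these values has derivative $t(\hat g_{t,n}-g_n)$ in $\theta_n$. Therefore

$$\int\psi\,\mathbb E_\theta[(g_n-\hat g_{t,n})\phi_n]\,d\theta=-\frac1t\int\psi\,\partial_n\mathbb E_\theta\phi_n\,d\theta=\frac1t\int(\partial_n\psi)\,\mathbb E_\theta\phi_n\,d\theta\le\frac Ct.$$

Lemma 3.2 holds uniformly on the support of $\psi$. So the $\psi$-average revenue in period $t+1$ is at most $\rho+C/t$, and the $\psi$-average regret is at least $-C\log T$. ∎

### C.5. Proof of Proposition 5.5

Take $T$ large, and let $G=\lceil\log T\rceil$, $k=G^6$ and $s=(G+1)k$. Post 0 for $k$ periods. Then post each of $1/G,2/G,\dots,1$ for $k$ periods, and call such a price *good* if its average revenue is within $2G^{-2}$ of the best one.

Let $a$ be the lowest good price. If some good price is at least $a+G^{-1/2}$, commit to $a+G^{-1/2}$. Otherwise post 0 until the next power of two and follow Algorithm 1 from there.

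By part 2 of Lemma 3.2 and the Azuma–Hoeffding inequality, all these averages are within $G^{-2}$ of the corresponding values of $\pi$, except with probability $Cs\,e^{-cG^2}=O(1/T)$. The exception costs $O(1)$. Outside it, every grid maximizer of $\pi$ is good, and every good price $d$ has $\pi(d)\ge\pi^*-2/G$.

**Case 1: $\rho\ge\mu$.** Lemma 3.3 with $h=g$ puts all good prices within $4/(V_NG)$ of $\mu$, so the policy does not commit. The bound of Lemma 4.1 is nonnegative and depends only on the values. Hence the bound of Theorem 4.2 holds with an additional $O(s)$.

**Case 2: $\rho<\mu$.** Here $\pi=\rho$ on $[\rho,\mu]$, and $\pi(d)\le d$ everywhere. So $|a-\rho|\le2/G$, and the policy commits to a price in $[\rho,\rho+\beta]$.

Modify the policy to post $\rho$ after period $s$ whenever it makes no such commitment. This changes its expected revenue by $O(1)$. Since $|\mathrm{Cov}(D,\nu_s)|\le\sqrt s$, Lemma 5.1 bounds the regret by $O(s+\sqrt s\log T)=O(\log^7T)$. ∎
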